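# Growth inside the hysteresis loop of Network Expansion: a front speed and an equal-area rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a random reaction network, Network Expansion can have both a small and a large stationary state. We ask how fast the compounds that belong only to the large state can be made to multiply. We assume that the mean-field equation has three solutions and that the stoichiometric coefficients are independent, with bounded logarithms. First, we prove that for almost all of these compounds the Von Neumann growth factor is set by the speed of a one-dimensional front. The result is asymptotically exact when each reaction has one product, and holds within a factor 2 when it may have two. The limiting value of an associated mean-payoff game is exact in both cases. Next, if substrate and product coefficients share a law without atoms, we show that this value has the sign of the Maxwell area of the Boolean loop. Finally, if the common law is broad enough, in an explicit sense, the sign of that area decides which branch the producible compounds follow.

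## I. INTRODUCTION

Boolean descriptions of chemical reaction networks record which compounds are present and discard all amounts. This is harmless for a compound that can be built step by step from the nutrients, since any loss along the way can be covered by a larger intake. The situation is different for compounds that are needed for their own synthesis. Their presence may be logically consistent even though every round of reactions returns less of them than it uses.

Seganti, Ricci-Tersenghi and De Martino [1] found that such compounds can fill most of a random reaction network (RRN). They studied Network Expansion (NE) [2], in which a reaction fires whenever its substrates are available. In part of their phase diagram, propagation from the nutrients and pruning from the full network end in very different states, which form a hysteresis loop. The Boolean model gives no way of choosing between the two.

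We use the following version of their ensemble. There are $M$ compounds and $N=\lfloor\lambda M/(1+p)\rfloor$ reactions. A reaction has two substrate slots with probability $q$ and one otherwise. It has two product slots with probability $p$ and one otherwise. Each slot is filled with a uniformly random compound, and each compound is marked with probability $\rho$. All these choices are independent. The *seed* $\mathcal N$ consists of the marked compounds that fill no product slot. The ensemble of [1] corresponds to $p=q$. Parameters are fixed as $M\to\infty$, and "w.h.p." means with probability tending to 1.

A *stationary state* of NE is a fixed point of the monotone map

$$\mathcal X(S)=\mathcal N\cup\{\text{products of the reactions whose substrates all lie in }S\}.$$

Propagation finds the least fixed point $S_-$ and pruning finds the greatest, $S_+$. The mean-field equation of [1] for the density of a stationary state is $\gamma=F(\gamma)$, where

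$$F=\phi\circ h,\qquad h(s)=(1-q)s+qs^2,\qquad \phi(t)=\rho e^{-\lambda}+1-e^{-\lambda t}. \tag{1}$$

**We assume throughout that $F$ has three distinct fixed points $\gamma_-<\gamma_0<\gamma_+$ in $[0,1]$.**

We now restore the amounts. Each substrate slot receives a coefficient $e^{w}$ and each product slot a coefficient $e^{w'}$. The exponents are independent copies of two bounded random variables $w,w'$, which may be constant. Let $A_{mi}$ and $B_{mi}$ be the total amounts of compound $m$ consumed and produced by reaction $i$. For $m\notin\mathcal N$, the *growth factor* $r_m$ is the supremum of the $r>0$ for which some flux vector $v\ge0$ satisfies

$$\big((B-rA)v\big)_n\ge0\quad\text{for all }n\notin\mathcal N,\qquad \big((B-rA)v\big)_m>0. \tag{2}$$

We set $\sup\emptyset=0$, and $r_m=\infty$ on the seed. This is Von Neumann's expansion problem [3]: the output of one round must feed a next round that is $r$ times larger. A compound is *producible* if it lies in the seed or if (2) is solvable at $r=1$. The inequalities at $r=1$ are the ones from which the Soft Mass Balance constraints of [1,4] were abstracted. Our question is: **what is the growth factor of the compounds in the gap $G=S_+\setminus S_-$, and when does it exceed 1?**

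Von Neumann's problem with random coefficients has been studied by replicas on dense networks [5] and by the cavity method on sparse ones [6]. NE has been compared with producibility on metabolic reconstructions [7], and related notions of connectivity have been compared on random reversible networks [8]. On the rigorous side, the optimal mean weight of a cycle in a random digraph is understood [9]; this is the analogue of having one substrate per reaction. We know of no earlier limit theorem for the growth factor in the bistable regime.

Here we show that the logarithm of the production cost plays the part of a spatial coordinate. The two branches of the loop occupy opposite ends of this axis, and the speed of the front between them gives the growth exponent. Several ingredients are borrowed. In its min–max form, our recursion is of the kind met in spatially coupled codes, and the area argument comes from that theory [10,11]. The analysis of fronts adapts the monotone methods of [12,13]. The duality between production and prices is classical [3,14], as is its min–max counterpart [15]. What we add is the reduction of the network problem to such a front, and the proof that the front governs a finite network, cycles included. The technical parts of the proofs are in the Appendix.

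## II. NETWORK EXPANSION WITH COSTS

### A. The problem

By Farkas' lemma, (2) has no solution exactly when there are prices $y\ge0$ with

$$y=0\ \text{on }\mathcal N,\qquad y_m>0,\qquad y^{\mathsf T}B\le r\,y^{\mathsf T}A. \tag{3}$$

We pass to logarithms. Let $x\oplus y$ stand for either $\ln(e^x+e^y)$ or $\max(x,y)$, extended continuously to $[-\infty,\infty]^2$. We label the two choices "sum" and "max". Statements without a label apply to both. For $Y\in[-\infty,\infty]^M$, put $(TY)_m=-\infty$ on the seed, and elsewhere

$$(TY)_m=\min_{e}\Big[\bigoplus_{f}\big(Y_{n(f)}+w_f\big)-w'_e\Big]. \tag{4}$$

Here $e$ runs over the product slots filled by $m$, and $f$ over the substrate slots of the reaction containing $e$. The compound in slot $f$ is $n(f)$, and an empty minimum is $+\infty$. We call the bracket the *offer* of slot $e$. The map $T$ is monotone and commutes with the addition of constants. It contains NE, because

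$$\{TY=-\infty\}=\mathcal X\big(\{Y=-\infty\}\big). \tag{5}$$

A *$g$-price* is a vector $Y\in[-\infty,\infty)^M$ with $Y\le TY+g$. Define

$$\chi_m=\inf\{g\in\mathbb R:\ \text{some $g$-price has }Y_m>-\infty\},$$

with $\inf\emptyset=+\infty$. Condition (3) bounds the total value of the products of each reaction. A price for the sum operator bounds the value of each product slot separately. Since a reaction has at most two such slots,

$$\chi^{\rm sum}_m\le\ln r_m\le\chi^{\rm sum}_m+\ln2,\qquad\text{and}\quad \ln r_m=\chi^{\rm sum}_m\ \text{ if }p=0. \tag{6}$$

The max operator describes a mean-payoff game. A token sits on a compound. The producer picks a product slot filled by that compound and gains $w'_e$. The opponent picks a substrate slot of the same reaction, charges $w_f$, and moves the token to $n(f)$. The payoff is the long-run average net gain. It is $+\infty$ if the token reaches the seed, and $-\infty$ if it reaches any other compound that no reaction produces.

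Next we write the mean-field form of (4). A *profile* is a nondecreasing right-continuous function $u:\mathbb R\to[0,1]$. We regard it as the distribution function of a variable in $[-\infty,\infty]$. Set

$$\mathcal Du(x)=\phi\big(t_u(x)\big),\qquad t_u(x)=\mathbb P\Big(\bigoplus_{j=1}^d(Y_j+w_j)-w'\le x\Big). \tag{7}$$

All variables in (7) are independent, the $Y_j$ have profile $u$, and $d$ equals 2 with probability $q$ and 1 otherwise. On constant profiles, $\mathcal D$ reduces to $F$.

A *subfront at $g$* is a profile $V$ with

$$V(x)\le\mathcal DV(x-g),\qquad V(-\infty)=\gamma_-,\qquad V(+\infty)\in[\gamma_0,\gamma_+].$$

A *superfront at $g$* is a profile $W$ with

$$W(x)\ge\mathcal DW(x-g),\qquad W(-\infty)\in[\gamma_-,\gamma_0],\qquad W(+\infty)=\gamma_+.$$

The following deterministic statement is proved in Appendix 1.

**Proposition 1.** *Let $u_0=\mathbf 1_{[0,\infty)}$ and $u_n=\mathcal D^nu_0$. There is a finite number $c$ with the following properties.*

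*(i) $u_n(-gn)\to\gamma_+$ for $g<c$, and $u_n(-gn)\to\gamma_-$ for $g>c$.*

*(ii) There is a subfront at every $g<c$ and a superfront at every $g>c$.*

*(iii) If $g>c$ and $a\in(\gamma_-,\gamma_0)$, there are $\eta,L>0$ and a profile $\overline u$, equal to 1 on $[0,\infty)$ and to a constant at most $a$ on $(-\infty,-L]$, such that*

$$\overline u(x)\ge\min\{1,\ \mathcal D\overline u(x-g)+\eta\}\quad\text{for all }x.$$

*(iv) If $g<c$ and $b\in(\gamma_0,\gamma_+)$, there are $\eta,L>0$ and a profile $\underline u$, equal to 0 on $(-\infty,0)$ and to a constant at least $b$ on $[L,\infty)$, such that*

$$\underline u(x)\le\max\{0,\ \mathcal D\underline u(x-g)-\eta\}\quad\text{for all }x.$$

Part (i) identifies $c$ as the speed at which the front moves towards low costs. The two versions of $\oplus$ differ by at most $\ln2$, so comparing their iterates gives

$$c_{\max}-\ln2\le c_{\rm sum}\le c_{\max}. \tag{8}$$

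Our main result is proved in Section III.

**Theorem 1.** *We have $|S_\pm|/M\to\gamma_\pm$ in probability, $r_m=\infty$ on $S_-$, and $r_m=0$ outside $S_+$. For every $\varepsilon>0$, w.h.p. all but at most $\varepsilon M$ compounds $m\in G$ satisfy the following.*

*(a) $|\chi_m-c|\le\varepsilon$ for both operators, and the value of the game started at $m$ is within $\varepsilon$ of $c_{\max}$.*

*(b) $c_{\rm sum}-\varepsilon\le\ln r_m\le c_{\rm sum}+\ln2+\varepsilon$. If $p=0$, then $|\ln r_m-c_{\rm sum}|\le\varepsilon$.*

*If $q=1$ and $\rho=0$, the bounds in (b) also hold w.h.p. for $\max_m r_m$, the Von Neumann factor of the whole network.*

### B. Origin of the transition between growth and decay

The speed depends on the law of the coefficients. Under a natural symmetry, however, the sign of $c_{\max}$ can be read from the Boolean equation (1). Define

$$\Lambda(s)=-\ln(1+\rho e^{-\lambda}-s),\qquad \psi=\lambda h-\Lambda,\qquad \Delta=\int_{\gamma_-}^{\gamma_+}\psi(s)\,ds .$$

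Then $\Lambda(\phi(t))=\lambda t$ and $F(s)-s=e^{-\Lambda(s)}(1-e^{-\psi(s)})$. Since $\psi'''<0$, the three fixed points of $F$ are the only zeros of $\psi$, and they are simple. Also $\psi\to-\infty$ at the right end of its domain. Hence $\psi<0$ on $(\gamma_-,\gamma_0)$, $\psi>0$ on $(\gamma_0,\gamma_+)$, and

$$F'(\gamma_\pm)<1<F'(\gamma_0). \tag{9}$$

Thus $\Delta$ is the difference between the areas of the two lobes enclosed by the curves $\lambda h$ and $\Lambda$.

Let $Q(\ell)=\sup_x\mathbb P(x\le w\le x+\ell)$ be the concentration function of $w$. It is nondecreasing and right-continuous, and it vanishes for $\ell<0$.

**Theorem 2.** *If $w$ and $w'$ have the same law, then*

$$-\lambda\,Q(-c_{\max})\le\Delta\le\lambda\,Q(c_{\max}). \tag{10}$$

*If moreover this law has no atoms, then $\operatorname{sgn}c_{\max}=\operatorname{sgn}\Delta$.*

*Proof.* For a profile $u$, put $s(z)=\mathbb E\,u(z-w)$. For the max operator, $t=t_u$ is given by $t(x)=\mathbb E\,h(s(x+w'))$. We use three facts.

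First, the measure $dt$ is the convolution of the law of $-w'$ with a measure of mass at most 1. It therefore gives mass at most $Q(\ell)$ to any closed interval of length $\ell$.

Second, $ds$ is the convolution of $du$ with the law of $w$, which is also the law of $w'$. Hence, for every real $g$,

$$\int t(x-g)\,du(x)=\int h\big(s(z-g)\big)\,ds(z), \tag{11}$$

and the same holds with left limits in both integrands.

Third, for every continuous nondecreasing $f$,

$$\int f(u(x-))\,du(x)\le\int_{u(-\infty)}^{u(+\infty)}f\le\int f(u(x))\,du(x).$$

This also applies to $s$, which has the same limits at $\pm\infty$ as $u$.

Take $g<c_{\max}$ and let $u=V$ be a subfront at $g$. Then

$$\Lambda(V(x))\le\lambda t(x-g)\le\lambda t(x-)+\lambda Q(-g).$$

Integrating against $dV$ gives

$$\int_{\gamma_-}^{V(+\infty)}\Lambda\ \le\ \lambda\int t(x-g)\,dV(x)\ \le\ \lambda\int_{\gamma_-}^{V(+\infty)}h+\lambda Q(-g). \tag{12}$$

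Because $\psi\ge0$ on $[V(+\infty),\gamma_+]$, it follows that $\Delta\ge-\lambda Q(-g)$.

Now take $g>c_{\max}$ and let $u=W$ be a superfront at $g$. Then

$$\Lambda(W(x-))\ge\lambda t((x-g)-)\ge\lambda t(x)-\lambda Q(g),$$

and so

$$\int_{W(-\infty)}^{\gamma_+}\Lambda\ \ge\ \lambda\int t((x-g)-)\,dW(x)\ \ge\ \lambda\int_{W(-\infty)}^{\gamma_+}h-\lambda Q(g). \tag{13}$$

Because $\psi\le0$ on $[\gamma_-,W(-\infty)]$, it follows that $\Delta\le\lambda Q(g)$. Letting $g\to c_{\max}$ in both bounds proves (10).

Suppose that the law has no atoms. Then $s$ and $t$ are continuous and $Q(0)=0$, so $c_{\max}=0$ gives $\Delta=0$. If $c_{\max}>0$, use (12) with $0<g<c_{\max}$. The measure $ds$ is nonzero, and $s(z-g)<s(z)$ for $ds$-almost every $z$. By (11), the second inequality in (12) is then strict, so $\Delta>0$. If $c_{\max}<0$, the same argument in (13) gives $\Delta<0$. ∎

This yields a statement about the original linear problem, which covers the ensemble $p=q$ of [1].

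**Corollary.** *Suppose that $w$ and $w'$ have the same law and that*

$$\lambda\,Q(\ln2)<|\Delta|. \tag{14}$$

*Then w.h.p. the set of producible compounds differs in $o(M)$ elements from $S_+$ if $\Delta>0$, and from $S_-$ if $\Delta<0$. When $p=0$ and $\Delta<0$, the conclusion also holds for every common law without atoms, whether or not it satisfies (14).*

*Proof.* By (10) and (14), $c_{\max}>\ln2$ if $\Delta>0$, and $c_{\max}<-\ln2$ if $\Delta<0$. By Theorem 1 and (8), almost all of $G$ has $r_m>1$ in the first case and $r_m<1$ in the second. For the last assertion, use $c_{\rm sum}\le c_{\max}<0$. ∎

Condition (14) says that every range $[x,2x]$ contains a coefficient with probability less than $|\Delta|/\lambda$. If $\Delta\ne0$ and $w$ has no atoms, it holds for the coefficients $e^{\beta w}$ once the constant $\beta$ is large enough.

For example, take $q=1$ and $\rho=0$. Numerically, the large Boolean state appears at $\lambda\approx2.455$, while $\Delta$ changes sign only at $\lambda\approx2.754$. Between these values, under (14), that state is logically consistent but cannot be sustained.

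The error can also go the other way. Figure 3 of [1] uses $\lambda=3$ and $q=0.87$. There $\Delta\approx0.125$ at $\rho=0$, and $\Delta$ increases with $\rho$ because $\partial_\rho\psi>0$. Under (14), producibility follows the upper branch of that figure, so propagation from the nutrients misses an extensive set of producible compounds.

Some hypothesis such as (14) is necessary. If $p=q=1$, $\rho=0$ and all coefficients equal 1, then $y\equiv1$ satisfies (3) at $r=1$. Nothing is producible in that case, however large $\lambda$ is.

## III. GROWTH ON INDIVIDUAL NETWORKS

We now prove Theorem 1. Let $P_g$ be the set of compounds at which every $g$-price equals $-\infty$. These sets decrease with $g$, and

$$\{m:\chi_m>g\}\subseteq P_g\subseteq\{m:\chi_m\ge g\}.$$

**Lemma 1.** *On every network, each $P_g$ is a stationary state of NE. If $Z\in(-\infty,\infty]^M$ satisfies $Z\ge TZ+g'$ for some $g'>g$, then $\{Z<\infty\}\subseteq P_g$.*

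*Proof.* The maximum of two $g$-prices is a $g$-price. Hence some $g$-price $Y$ has $\{Y=-\infty\}=P_g$. Choose a real $K\ge\max Y$ and put $Y'=\min(TY+g,K)$. Then

$$Y\le Y'\le TY+g\le TY'+g.$$

So $Y'$ is a $g$-price above $Y$, and $\{Y'=-\infty\}=P_g$. By (5), this set is also $\mathcal X(P_g)$.

For the second claim, suppose that a $g$-price $Y$ is finite somewhere on $\{Z<\infty\}$. Let $k$ be the maximum of $Y-Z$ on that set. Then $Y\le Z+k$ everywhere, so

$$Y\le TZ+k+g\le Z+k-(g'-g).$$

This contradicts the choice of $k$. ∎

In particular, $S_-\subseteq P_g\subseteq S_+$ for all $g$. With (6), this gives the stated values of $r_m$ outside $G$.

We shall construct the vectors $Y$ and $Z$ by iterating a rounded version of $T$ until it stops. The number of steps is unbounded, so the local tree structure of the network is not enough to control the outcome. The next lemma, proved in Appendix 2, shows that (7) remains accurate at every step.

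Fix a finite set $\Sigma\subset[-\infty,\infty]$, a nondecreasing map $\Pi:[-\infty,\infty]\to\Sigma$, and $\eta>0$. Put $\widehat T=\Pi\circ T$, with $\Pi$ applied to each coordinate. For $Y\in\Sigma^M$, let $u_Y(x)$ be the fraction of coordinates that are at most $x$. Call $Y$ *typical* if

$$\big|u_{\widehat TY}(x)-\mathbb P(\Pi(\zeta)\le x)\big|\le\eta\quad\text{for all real }x,$$

where $\zeta$ has profile $\mathcal Du_Y$.

**Lemma 2.** *W.h.p. every fixed point of $\widehat T$ is typical, and so is every vector in the orbits under $\widehat T$ of the constant vectors $\min\Sigma$ and $\max\Sigma$.*

*Proof of Theorem 1.* First take $\Sigma=\{-\infty,+\infty\}$, with $\Pi(y)=-\infty$ only for $y=-\infty$. By (5), the fixed points of $\widehat T$ are the stationary states of NE. Since $\eta$ is arbitrary, Lemma 2 shows that w.h.p.

$$\text{every stationary state has density within }o(1)\text{ of }\gamma_-,\ \gamma_0\text{ or }\gamma_+. \tag{15}$$

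Fix $\varepsilon>0$, $\delta=\varepsilon/3$, $a\in(\gamma_-,\gamma_0)$ and $b\in(\gamma_0,\gamma_+)$.

*Upper bound on growth.* Put $g=c+\delta$ and take $\overline u,\eta,L$ from Proposition 1(iii). Choose an integer $K\ge L/\delta$ and let

$$\Sigma=\{-\infty,\,-K\delta,\dots,-\delta,\,0\}.$$

Let $\Pi(y)$ be the largest element of $\Sigma$ that is at most $y+g+\delta$. The orbit of the zero vector decreases to a fixed point $Y$ of $\widehat T$, which is a $(c+2\delta)$-price.

We claim that w.h.p. every profile along this orbit lies below $\overline u$. This holds at the start, and it always holds at points $x\ge0$. For $x<0$, let $x'$ be the largest finite element of $\Sigma$ that is at most $x$, or $x'=-(K+1)\delta$ if there is none. Then $\Pi(y)\le x$ implies $y\le x'-g$. Also $\overline u(x')\le\overline u(x)$, since $\overline u$ is constant below $-L$. If $X$ is typical and $u_X\le\overline u$, then

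$$u_{\widehat TX}(x)\le\min\{1,\ \mathcal D\overline u(x'-g)+\eta\}\le\overline u(x')\le\overline u(x).$$

The claim follows from Lemma 2 by induction. Hence $Y=-\infty$ at no more than $aM$ compounds, and $|P_{c+\varepsilon}|\le aM$.

*Lower bound on growth.* Put $g=c-\delta$ and take $\underline u,\eta,L$ from Proposition 1(iv). With $K\ge L/\delta$, let

$$\Sigma=\{0,\,\delta,\dots,K\delta,\,+\infty\}.$$

Let $\Pi(y)$ be the smallest element of $\Sigma$ that is at least $y+g-\delta$. The orbit of the zero vector increases to a fixed point $Z$, which satisfies $Z\ge TZ+c-2\delta$.

For $x\ge0$, let $x'-\delta$ be the largest element of $\Sigma$ that is at most $x$. Then $\Pi(y)\le x$ is equivalent to $y\le x'-g$, and $\underline u(x')\ge\underline u(x)$. If $X$ is typical and $u_X\ge\underline u$, then

$$u_{\widehat TX}(x)\ge\max\{0,\ \mathcal D\underline u(x'-g)-\eta\}\ge\underline u(x).$$

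So w.h.p. $Z$ is finite at $bM$ or more compounds. Lemma 1 then gives $|P_{c-\varepsilon}|\ge bM$.

*Conclusion.* The four sets

$$S_-\subseteq P_{c+\varepsilon}\subseteq P_{c-\varepsilon}\subseteq S_+$$

are stationary. By (15) and the two bounds, the first two have density $\gamma_-+o(1)$ and the last two have density $\gamma_++o(1)$. On $P_{c-\varepsilon}\setminus P_{c+\varepsilon}$ we have $|\chi_m-c|\le\varepsilon$. Together with (6), this proves (b) and the first part of (a).

*The game.* Use the max operator and start from a compound where both $Y$ and $Z$ are finite. There are at least $(b-a)M$ such compounds, all in $G$. By maximizing $Y_{n(f)}+w_f$, the opponent keeps $Y$ finite and ensures that each move $m\to n$ has net gain at most $c+2\delta+Y_n-Y_m$. By choosing a slot that attains $(TZ)_m$, the producer keeps $Z$ finite and secures at least $c-2\delta+Z_n-Z_m$. The first strategy avoids the seed, and the second avoids all other dead ends. The sums telescope, so the value is within $\varepsilon$ of $c$. Taking $a,b$ close to $\gamma_-,\gamma_+$ completes (a).

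*The case $q=1$, $\rho=0$.* Here $\gamma_-=0$, so $|P_{c+\varepsilon}|=o(M)$. For a fixed set $S$ of size $k$, the law of $\mathcal X(S)$ is invariant under permutations of the compounds. The expected number of stationary states of size $k$ is therefore $\mathbb P(|\mathcal X(S)|=k)$. This event requires $j=\lceil k/2\rceil$ reactions with both substrates in $S$. For $1\le k\le M/(8e\lambda)$, its probability is at most

$$\binom Nj\Big(\frac kM\Big)^{2j}\le\Big(\frac{2e\lambda k}{M}\Big)^{k/2}\le2^{-k}.$$

The sum over this range tends to 0 by dominated convergence. Hence w.h.p. $P_{c+\varepsilon}=\emptyset$, so that $\chi_m\le c+\varepsilon$ for every $m$. The lower bound on the maximum follows from (b). ∎

## IV. CONCLUSIONS

In the bistable regime, almost all compounds between the two branches of NE share one limiting cost exponent, which is the speed of a front in the recursion (7). This determines their growth factor for single-product networks and fixes it within a factor 2 in the ensemble of [1]. For a common coefficient law satisfying (14), stoichiometry selects one branch of the Boolean loop by Maxwell's construction.

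Two limitations remain. For $p>0$ we have not proved that $r_m$ itself converges. The obstacle is that the cost of a reaction must be shared between its two products, which destroys the directed form of (4). Moreover, (14) requires a spread of coefficients far wider than that of metabolic stoichiometry. Theorems 1 and 2 need no such spread, but they do not locate the producibility threshold for narrow laws when $p>0$.

## APPENDIX

### 1. Front equations: proof of Proposition 1

#### a. Elementary bounds

The operator $\mathcal D$ is monotone and commutes with translations. It is continuous for weak convergence of laws on $[-\infty,\infty]$, because $\oplus$ is continuous. Choose $R$ with $|w-w'|+\ln2\le R$ almost surely. Then

$$h(u(x-R))\le t_u(x)\le h(u(x+R)). \tag{A1}$$

In particular, $\mathcal Du(\pm\infty)=F(u(\pm\infty))$.

If two profiles satisfy $\tilde u\le u\le\tilde u+\eta$, then

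$$\mathcal Du(x)-\mathcal D\tilde u(x)\le\eta\,\phi'\big(h(\tilde u(x-R))\big)\,h'\big(u(x+R)\big)\le2\lambda\eta. \tag{A2}$$

To see this, replace the inputs in (7) one at a time. Given all the other variables, the event in (7) requires the replaced input to lie in a lower half-line, so its conditional probability changes by at most $\eta$. When $d=2$, that half-line is empty unless the other input is at most $x+R$. Hence

$$t_u(x)-t_{\tilde u}(x)\le\eta\,[1-q+2q\,u(x+R)].$$

Now (A2) follows from (A1) and the concavity of $\phi$.

#### b. Comparison of fronts

*If $V$ is a subfront at $g$ and $W$ is a superfront at $g'$, then $g\le g'$.*

Suppose that $g'<g$. By (9), there are $\epsilon>0$ and $\kappa<1$ with two properties. First, $\phi'(h(y))h'(z)\le\kappa$ when $y,z$ are both within $\epsilon$ of $\gamma_-$, or both within $\epsilon$ of $\gamma_+$. Second, $\phi'(h(y))h'(z)\ge1$ when both are within $\epsilon$ of $\gamma_0$.

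Translate the two fronts separately so that $V(R)\le\gamma_-+\epsilon$ and $W(-R)\ge\gamma_+-\epsilon$. Let $\eta=\sup(V-W)_+$. For $x\le0$, apply (A2) to $V$ and $\min(V,W)$. For $x\ge0$, apply it to $\max(V,W)$ and $W$. In both cases,

$$V(x+g)-W(x+g)\le\mathcal DV(x)-\mathcal DW(x)\le\kappa\eta.$$

Thus $\eta=0$ and $V\le W$. Applying $\mathcal D^n$ gives $V(x+ng)\le W(x+ng')$. Take $x=-n(g+g')/2$ and let $n\to\infty$. We obtain $V(+\infty)\le W(-\infty)$, so both limits equal $\gamma_0$.

It remains to exclude this plateau at the unstable density. Put $f=\min(\gamma_0-V,\epsilon)$. Since $V\le\gamma_0-f$ and $x\oplus y\ge\max(x,y)$,

$$t_V(x)\le h(\gamma_0)-h'(\gamma_0-\epsilon)\,\mathbb Ef(x+w'-w).$$

The concavity of $\phi$ and the choice of $\epsilon$ give $\gamma_0-V(x)\ge\mathbb Ef(x+w'-w-g)$. The right side is at most $\epsilon$, so

$$f(x)\ge\mathbb Ef(x+w'-w-g).$$

Iterate this inequality along the random walk with steps $w'-w-g$. If the mean step were negative, we would get $f(x)\ge f(-\infty)>0$ for all $x$, whereas $f(+\infty)=0$. Hence $g\le\mathbb E(w'-w)$.

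Now put $f=\min(W-\gamma_0,\epsilon)$. A variable with profile $W$ equals $-\infty$ with probability $\gamma_0$. Keeping only the events in which at most one input differs from $-\infty$, we find

$$t_W(x)\ge h(\gamma_0)+h'(\gamma_0)\,\mathbb Ef(x+w'-w).$$

The right side is at most $h(\gamma_0+\epsilon)$. The choice of $\epsilon$ therefore gives $f(x)\ge\mathbb Ef(x+w'-w-g')$. This time $f(-\infty)=0<f(+\infty)$, so the mean step cannot be positive. Hence $g'\ge\mathbb E(w'-w)\ge g$, a contradiction.

#### c. Construction of the barriers

*If there is no subfront at $g$, then a profile $\overline u$ as in (iii) exists for every $a\in(\gamma_-,\gamma_0)$.*

Take $\eta>0$ with $F(a)+\eta<a$. Define profiles $u^k$ that equal 1 on $[0,\infty)$ and satisfy, for $x<0$,

$$u^0(x)=\gamma_-,\qquad u^{k+1}(x)=\min\{1,\ \mathcal Du^k(x-g)+\eta\}.$$

They increase with $k$, and $u^k(-\infty)<a$ by induction. Thus $x_k=\inf\{x:u^k(x)>a\}$ is finite and nonincreasing in $k$.

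Suppose that $x_k\to-\infty$ for every small $\eta$. Take $\eta_n\to0$. For each $n$, choose $k$ with $x_k\le-n$ and put $V_n=u^k(\cdot+x_k)$. Then

$$V_n(x)\le\mathcal DV_n(x-g)+\eta_n\qquad\text{for }x<n.$$

By Helly's theorem, a subsequence converges weakly to a profile $V\ge\gamma_-$ with $V(-\infty)\le a\le V(+\infty)$. The inequality $V(x)\le\mathcal DV(x-g)$ holds outside a countable set, and hence everywhere by right-continuity. Both limits of $V$ satisfy $s\le F(s)$, so they lie in $\{\gamma_-\}\cup[\gamma_0,\gamma_+]$. Therefore $V$ is a subfront, contrary to the hypothesis.

So for some $\eta$ the $x_k$ are bounded. The weak limit $u^\infty$ of the $u^k$ is at most $a$ far to the left, and it satisfies

$$u^\infty(x)\ge\min\{1,\ \mathcal Du^\infty(x-g)+\eta\}\quad\text{for all }x.$$

Put $\overline u=\max\{u^\infty,u^\infty(-L)\}$. For large $L$, this differs from $u^\infty$ by at most $\eta/(4\lambda)$. By (A2), it satisfies (iii) with $\eta/2$ in place of $\eta$.

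*If there is no superfront at $g$, then a profile $\underline u$ as in (iv) exists for every $b\in(\gamma_0,\gamma_+)$.*

Take $\eta>0$ with $F(b)-\eta>b$. Define profiles that vanish on $(-\infty,0)$ and satisfy, for $x\ge0$,

$$u^0(x)=\gamma_+,\qquad u^{k+1}(x)=\max\{0,\ \mathcal Du^k(x-g)-\eta\}.$$

They decrease with $k$ and have $u^k(+\infty)>b$. Let $x_k=\inf\{x:u^k(x)\ge b\}$.

If $x_k\to+\infty$ for every small $\eta$, the same recentering gives a profile $W\le\gamma_+$ with $W(x)\ge\mathcal DW(x-g)$ and $W(-\infty)\le b\le W(+\infty)$. Its limits satisfy $s\ge F(s)$, so they lie in $[\gamma_-,\gamma_0]\cup\{\gamma_+\}$. Then $W$ is a superfront, contrary to the hypothesis. Hence the $x_k$ are bounded for some $\eta$. By (A2), $\underline u=\min\{u^\infty,u^\infty(L)\}$ then satisfies (iv) for large $L$, with $\eta/2$ in place of $\eta$.

#### d. The speed

Let $c_1$ be the supremum of the $g$ that admit a subfront, and $c_2$ the infimum of those that admit a superfront. A subfront remains one when $g$ decreases, and a superfront remains one when $g$ increases. By (A1), the step from $\gamma_-$ to $\gamma_+$ is a subfront at $-R$ and a superfront at $R$. Part b therefore gives

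$$-R\le c_1\le c_2\le R.$$

Let $g>g_1>c_1$, and take $\overline u$ at $g_1$ from part c. Since $u_0\le\overline u$, induction gives $u_n(x)\le\overline u(x+ng_1)$. Thus $\limsup u_n(-gn)\le a$ for every $a\in(\gamma_-,\gamma_0)$. Also $u_n\ge F^n(0)\to\gamma_-$, so $u_n(-gn)\to\gamma_-$.

In the same way, the bounds $u_0\ge\underline u$ and $u_n\le F^n(1)$ give $u_n(-gn)\to\gamma_+$ for $g<c_2$. These two limits force $c_1=c_2$, and the common value $c$ has properties (i)–(iv). ∎

### 2. Methods: proof of Lemma 2

We count short trajectories by their empirical types, as is done for cycles and fixed points of random Boolean networks [16,17]. Monotonicity then allows us to cover an orbit of any length.

*A fixed vector.* Fix $Y\in\Sigma^M$ before drawing the network. The values of $Y$ in the substrate slots are then independent with profile $u_Y$, and independent of the product slots.

Let $I$ be a nonempty lower interval of $[-\infty,\infty)$, and let $t$ be the probability that an offer lies in $I$. Each reaction independently makes such an offer to a given compound $m$ with probability $(1+p)t/M+O(M^{-2})$. The event $m\in\mathcal N$ excludes any offer to $m$ and has probability $\rho e^{-\lambda}+O(1/M)$. Hence

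$$\mathbb P\big((TY)_m\in I\big)=\phi(t)+O(1/M),$$

uniformly in $Y$, in agreement with (7).

Resampling one reaction changes at most four coordinates of $TY$, and resampling one mark changes at most one. Typicality involves only finitely many intervals $I$. The bounded differences inequality therefore gives a constant $\kappa>0$ such that, for large $M$ and every fixed $Y$,

$$\mathbb P(Y\text{ is not typical})\le e^{-\kappa M}. \tag{A3}$$

*Relabelling the outputs.* Apply a permutation of the compounds to the product slots and the marks, leaving the substrate slots untouched. This preserves the law of the network. It permutes the coordinates of $\widehat TY$ in the same way for every $Y$, and it does not change which vectors are typical.

View a tuple $\mathbf Z=(Z^1,\dots,Z^k)$ of vectors in $\Sigma^M$ as a word of length $M$ over the alphabet $\Sigma^k$. Let $\nu(\mathbf Z)$ be the number of its distinct rearrangements. By the symmetry just described and (A3), any fixed $Y^1,\dots,Y^k$ satisfy

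$$\mathbb P\big(\widehat TY^j=Z^j\text{ for all }j\le k,\ \ Y^k\text{ is not typical}\big)\le\frac{e^{-\kappa M}}{\nu(\mathbf Z)}. \tag{A4}$$

The sum $\sum_{\mathbf Z}1/\nu(\mathbf Z)$ is the number of rearrangement classes, which is at most $(M+1)^{|\Sigma|^k}$.

*Short trajectories.* Choose $\epsilon>0$ so small that, for large $M$, Hamming balls of radius $\epsilon M$ in $\Sigma^M$ contain at most $e^{\kappa M/2}$ vectors. Call $Y$ *quiet* if $\widehat TY$ differs from $Y$ in at most $\epsilon M$ coordinates.

Apply (A4) with $(Y^1,\dots,Y^k)=(Y,Z^1,\dots,Z^{k-1})$. Sum over all $\mathbf Z$, and over all $Y$ that either lie within distance $\epsilon M$ of $Z^1$ or equal one of the two constant starting vectors. The probability that some quiet or starting vector $Y$ has an atypical iterate $\widehat T^{k-1}Y$ is then at most

$$(M+1)^{|\Sigma|^k}\big(e^{\kappa M/2}+2\big)e^{-\kappa M}.$$

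This tends to 0 for each fixed $k$. Put $k_0=\lceil|\Sigma|/\epsilon\rceil$. Then w.h.p. every vector reached in at most $k_0$ steps from a quiet or starting vector is typical. This includes all fixed points, since they are quiet.

*The whole orbit.* The orbits of $\min\Sigma$ and $\max\Sigma$ are monotone, so each coordinate changes fewer than $|\Sigma|$ times along them. Each orbit therefore has fewer than $|\Sigma|/\epsilon$ terms that are not quiet. Every term is thus reached in at most $k_0$ steps from a quiet term or from the start, and so is typical. ∎
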